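# The multinomial normalizing sum with positive maximum likelihood parameters: a counting proof of the recurrence and the location of the maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalized maximum likelihood (NML) distribution for sequences of length $n$ in which each of $k$ symbols occurs has a normalizing sum $C_1(k,n)$. Luosto, Kontkanen and Luosto proved a three-term recurrence for this sum using the tree function and Lagrange inversion. We prove it with one bijection between sets of finite maps, using no power series and no enumeration of trees. We also replace the four lemmas behind their second theorem, that the sum is largest at $k=\lfloor n/4\rfloor+1$ or $k=\lceil n/4\rceil+1$, by a short extremal argument. A separate estimate confirms their conjecture that $\lfloor n/4\rfloor+1$ is always a maximum point.

## 1. Introduction

In model selection by the minimum description length principle, model classes are compared through the code lengths they assign to the data [1]. The NML distribution [2] gives the code with the smallest worst-case regret. To use it, one has to sum the maximized likelihood over all possible data.

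For the multinomial model class there are two such sums. The sum $C_0(k,n)$ ranges over all sequences of length $n$ on $k$ symbols, and a recurrence for it was found in [3]. The sum $C_1(k,n)$ ranges over the sequences that use every symbol, as the labels of a clustering with $k$ non-empty clusters do. The main theorem of Luosto, Kontkanen and Luosto [4] is a recurrence that evaluates $C_1$ in linear time. It appears also in the earlier paper [5] of Nicorici, Yli-Harja and Astola. Both derivations start from the functional equation $T=ze^T$ of the tree function, differentiate a power of $T/(1-T)$, and compare coefficients.

The case $k=1$ of the recurrence is equivalent to Lacasse's identity $C_0(3,n)=C_0(2,n)+n$. This identity has been proved with a formula of Hurwitz [6], with umbral calculus [7], and with the tree function [8]. Closest to our argument is the proof of Chen, Peng and Yang [9], who cut a triply rooted tree into three doubly rooted trees and count these by Cayley's formula. They also relate such trees to maps by following the orbit of a distinguished point. We likewise follow an orbit, and we borrow from Joyal's proof of Cayley's formula [10] the idea of reading a path as a permutation. The simplification is to apply that idea directly to the tail and the cycle of the orbit. Trees are then unnecessary, all $k$ are treated at once, and no outside result is used.

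Section 2 interprets the normalizing sum as a number of maps, and Section 3 proves the recurrence. Section 4 locates the maximum of the sum for a fixed $n$. Section 5 contains closing remarks.

## 2. The normalizing sum as a number of maps

Write $[n]=\{1,\dots,n\}$. A sequence of length $n$ in which symbol $i$ occurs $m_i$ times has maximized likelihood $\prod_i(m_i/n)^{m_i}$. Summing over the sequences that use all $k$ symbols gives

$$
C_1(k,n)=\frac{N_k}{n^n},\qquad
N_k=\sum_{\substack{m_1+\dots+m_k=n\\ m_1,\dots,m_k\ge1}}\frac{n!}{m_1!\cdots m_k!}\prod_{i=1}^k m_i^{m_i}. \tag{1}
$$

The sum $C_0(k,n)$ is obtained by allowing $m_i=0$, with $0^0=1$.

A *partitioned map* with $k$ blocks is a map $f:[n]\to[n]$ together with an ordered list of disjoint, possibly empty sets $A_1,\dots,A_k$ that cover $[n]$ and satisfy $f(A_i)\subseteq A_i$. In (1), the multinomial coefficient chooses the blocks, and $m_i^{m_i}$ chooses the restriction of $f$ to $A_i$. Hence $N_k$ is the number of partitioned maps with $k$ blocks, all non-empty.

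We use one-line notation for permutations: a list $(w_1,\dots,w_r)$ of distinct integers *encodes* the permutation of $\{w_1,\dots,w_r\}$ that sends the $i$th smallest element to $w_i$. Every permutation of a finite set of integers, the empty set included, is encoded by exactly one list.

A point is *periodic* for a map if some positive iterate fixes it. A map of a finite set into itself permutes its periodic points, and its iterates carry every point to a periodic one.

## 3. A bijection for the recurrence relation

**Theorem 1** ([4, 5]). *If $n\ge3$ and $1\le k\le n-2$, then*

$$
C_1(k+2,n)+2C_1(k+1,n)=\Big(\frac nk-1\Big)C_1(k,n).
$$

**Proof.** By (1), the claim is

$$
\frac nk\,N_k=N_k+2N_{k+1}+N_{k+2}. \tag{2}
$$

The left side counts partitioned maps with $k$ non-empty blocks and a marked point $v$ in the last block. Indeed, there are $nN_k$ choices with the mark anywhere, and the $k$ blocks are interchangeable. The right side counts partitioned maps with $k+2$ blocks of which only the last two may be empty, according to whether both, one or neither of them is empty. We give a bijection between these two sets that leaves the first $k-1$ blocks alone.

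*Splitting.* Given a marked partitioned map, follow $v,f(v),f(f(v)),\dots$ until a point repeats. The distinct points visited form, in order, a possibly empty list $T$ (the tail) followed by a non-empty list $S$ (the cycle). Let $g$ act on the entries of $T$ and of $S$ by the permutations that these lists encode, and let $g=f$ elsewhere. Then $g(A_k)\subseteq A_k$. Replace $A_k$ by three blocks, consisting of its points whose $g$-orbit

1. meets $S$,
2. meets $T$,
3. meets neither.

Since $g$ permutes each of $S$ and $T$, these blocks are disjoint and $g$ maps each into itself. The first is non-empty.

*Merging.* Given a partitioned map $g$ counted on the right of (2), let $S$ and $T$ be the lists encoding the action of $g$ on the periodic points of blocks $k$ and $k+1$, respectively. The list $S$ is non-empty because block $k$ is. Merge the last three blocks, and mark the first entry $v$ of the concatenated list $TS$. Let $f$ send each entry of $TS$ to the next, and the last entry to the first entry of $S$. Let $f=g$ elsewhere.

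After splitting, the periodic points of blocks $k$ and $k+1$ are exactly the entries of $S$ and $T$, so merging restores $f$, $v$ and $A_k$. After merging, the orbit of $v$ has tail $T$ and cycle $S$, so splitting restores $g$. It also restores the blocks, since blocks $k$ and $k+1$ consisted exactly of the points whose $g$-orbits meet $S$ and $T$. The two operations are therefore inverse to each other, which proves (2). $\square$

For example, let $n=7$, $k=1$ and $v=5$, and let $f$ be given by

$$5\to2\to3\to6\to3,\qquad 1\to2,\qquad 4\to6,\qquad 7\to7.$$

Then $T=(5,2)$ and $S=(3,6)$. Thus $g$ interchanges $2$ and $5$ and fixes $3$ and $6$, and the new blocks are $\{3,4,6\}$, $\{1,2,5\}$ and $\{7\}$.

## 4. Location of the maximum for a fixed $n$

As in [4], only positivity and the recurrence will be used. Let $n\ge4$, and let $c:[n]\to(0,\infty)$ be any function with

$$
c(k+2)+2c(k+1)=b_k\,c(k),\qquad b_k=\frac nk-1,\qquad 1\le k\le n-2. \tag{3}
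$$

By Theorem 1, $C_1(\cdot,n)$ is such a function.

### 4.1. The two candidate points

**Theorem 2** ([4]). *The maximum of $c$ is attained at $\lfloor n/4\rfloor+1$ or at $\lceil n/4\rceil+1$.*

**Proof.** Let $m$ be the largest maximum point. Since $b_{n-2}\le1$, (3) shows that $c(n-2)$ exceeds both $c(n-1)$ and $c(n)$. Hence $m\le n-2$, and

$$b_m\,c(m)=c(m+2)+2c(m+1)<3c(m).$$

This gives $m>n/4$, and in particular $m\ge2$.

Next let $k$ be the largest index in $[n-2]$ with $c(k)\le c(k+1)$. It exists, and $k\ge m-1$. We claim that $n\ge4k-1$. This is clear for $k=1$, so let $k\ge2$. By (3) we have $b_k>2$, so $n>3k\ge k+4$. The choice of $k$ then gives $c(k+3)<c(k+2)$. Applying (3) at $k+1$ and at $k$, we get

$$b_{k+1}\,c(k+1)<3c(k+2)\le3(b_k-2)\,c(k+1).$$

The inequality $b_{k+1}<3(b_k-2)$ rearranges to

$$n>\frac{8k(k+1)}{2k+3}=4k-2+\frac6{2k+3},$$

which proves the claim. Together with $n/4<m\le k+1$, it yields

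$$
\Big\lfloor\frac n4\Big\rfloor+1\;\le\; m\;\le\;\Big\lfloor\frac{n+1}4\Big\rfloor+1\;\le\;\Big\lceil\frac n4\Big\rceil+1, \tag{4}
$$

and the theorem follows. $\square$

### 4.2. The exact maximum point

Both theorems of [4] are now proved, and this subsection is a supplement. That $\lfloor n/4\rfloor+1$ maximizes $C_1(\cdot,n)$ was observed numerically in [5]. It was conjectured in [4], where Theorem 2 settles the case $4\mid n$, and we know of no earlier proof in general. The bounds (4) leave only $n\equiv3\pmod4$ open. For that case we bound the ratios of consecutive terms by induction, a standard method [11] that is also used in [4].

**Theorem 3.** *The maximum of $c$ is attained at $\lfloor n/4\rfloor+1$.*

**Proof.** By (4), we may assume $n=4q-1$ with $q\ge2$, and it suffices to show that $c(q+1)<c(q)$. Put $r_k=c(k+1)/c(k)$, so that (3) reads $r_k=b_k/(2+r_{k+1})$. We prove by downward induction that

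$$
r_{q+t}<U_t:=\frac{4q-t}{4q+3t},\qquad 0\le t\le3q-3. \tag{5}
$$

The case $t=0$ is the required inequality.

For the two largest values of $t$, the bounds $r_k<b_k/2$ and $q\ge2$ give

$$
r_{n-2}<\frac1{4q-3}<\frac5{13q-9}\le U_{3q-3},\qquad
r_{n-3}<\frac3{8q-8}<\frac6{13q-12}\le U_{3q-4}.
$$

Now let $0\le t\le3q-5$ and $k=q+t$, and assume (5) for $t+2$. Then

$$r_{k+1}>\frac{b_{k+1}}{2+U_{t+2}}=\frac HG,$$

where $H=(3q-t-2)(4q+3t+6)$ and $G=(q+t+1)(12q+5t+10)$. Hence $r_k<U_t$ follows once we know that $U_t(2+H/G)-b_k>0$. Multiplied by $(q+t)(4q+3t)G$, this difference becomes

$$
\begin{aligned}
&(4q-t)(q+t)(2G+H)-(3q-t-1)(4q+3t)G\\
&\qquad=48q^2t+q\,(8t^3+62t^2+100t+40)+8t^4+42t^3+67t^2+30t,
\end{aligned}
$$

which is positive. $\square$

For $n=1,2,3$, the values of $C_1(\cdot,n)$ are $(1)$, $(1,\tfrac12)$ and $(1,\tfrac89,\tfrac29)$, so the conjecture holds for every $n$. Theorems 2 and 3 also extend to non-negative solutions $c$ of (3): apply Theorem 3 to $c+\varepsilon C_1(\cdot,n)$ and let $\varepsilon\downarrow0$.

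## 5. Discussion

In the form (2), the coefficients of the recurrence have a direct meaning. The factor $n/k$ is the average size of a block, and $1,2,1$ count the ways in which two additional blocks can be empty or occupied.

The bijection never uses the assumption that the first $k-1$ blocks are non-empty. Without it, the marked maps number $(n/k)\,n^nC_0(k,n)$. Their images are the partitioned maps with $k+2$ blocks whose $k$th block is non-empty, and these number $n^n\big(C_0(k+2,n)-C_0(k+1,n)\big)$. The same construction therefore proves the recurrence of [3],

$$C_0(k+2,n)=C_0(k+1,n)+\frac nk\,C_0(k,n).$$
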